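\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\fO}{\mathfrak{O}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ws}{W^{\rm s}}
\newcommand{\Wc}{W^{\rm c}}

\title{About the stability of the $k$-RSB solution in diluted spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A solution with $k$ steps of replica symmetry breaking ($k$-RSB) is usually accepted when one further step does not improve it. We prove that this rule is correct, for every $k\ge 0$, for Ising spin glasses on Poisson random hypergraphs in the convex class of Panchenko and Talagrand, at positive temperature and with finitely valued disorder. The class contains random $K$-SAT and the $\pm J$ Viana--Bray and even $K$-spin models in an external field. If the optimal $k$-step and $(k+1)$-step M\'ezard--Parisi bounds coincide, their common value is the limiting free-energy. Moreover, the exactness of a self-consistent $k$-RSB solution with strictly ordered Parisi parameters is decided at first order: these parameters must be stationary, and the insertion of one extra level of vanishing weight must not lower the bound. The proof realizes the hierarchy of cavity messages on a spatially coupled random graph. It does not use the M\'ezard--Parisi formula.
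\end{abstract}

\section{Introduction}

Spin glasses and neural networks are solved through a hierarchy of approximations, which starts from the replica-symmetric (RS) one and breaks the symmetry one step at a time. A rule is needed to decide where to stop. Albanese, Alessandrelli, Annibale and Barra \cite{AAAB} proposed, as an alternative to the Hessian computation of de Almeida and Thouless \cite{AT}, to expand the 1RSB free-energy in the weight $\theta$ of one peak of the overlap distribution, around $\theta=1$ or $\theta=0$. This expansion also detects discontinuous transitions. They applied it to fully connected models, and suggested extending it to the $k$-RSB solution and to sparse interactions.

When the $(k+1)$-step expression is a rigorous bound, a $k$-RSB solution that fails such a test is wrong, as in Toninelli's argument \cite{Ton}. The difficult question is the converse. Can several further steps improve a solution that no single step improves?

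For fully connected mixed $p$-spin models they cannot. This follows from the Parisi formula \cite{Tal} and the convexity of the Parisi functional \cite{AC,JT}, and it underlies the recent determination of the de Almeida--Thouless region \cite{Lop} and of the Gardner transition \cite{Zhou}.

In diluted models the order parameter is a distribution of distributions of cavity messages \cite{MP}, and no comparable convexity is known. The $k$-step expressions are bounds \cite{FL,PT}, and their infimum over all $k$ has recently been shown to be exact \cite{OAI,Pan}. That formula does not say whether a given $k$ suffices. For $k=0$ the stopping rule is the cavity prediction for the condensation threshold \cite{KMRSZ}. It was proved in \cite{CKPZ} for symmetric models, whose RS messages are trivial; for $K$-SAT see \cite{CMR,Cha}. For $k=1$ there are heuristic stability analyses \cite{MRT,MPR} and proofs for particular models of large arity \cite{SSZ,DSS}. Two recent preprints \cite{Cond,Thr} characterize the condensation and satisfiability thresholds of $K$-SAT. We are not aware of an earlier result for general $k$.

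In this work we prove the stopping rule for every $k$, for the convex Ising models with Poisson degrees and finitely valued disorder defined in Section \ref{sec:model} (Theorem \ref{thm:main}). We also show that the first-order expansions in the weight of the new peak already decide the matter (Theorem \ref{thm:local}). For $k=0$ these are the expansions around $\theta=1$ and $\theta=0$ of \cite{AAAB}.

A $k$-RSB solution describes a hierarchy of messages on a tree, and we must show that a typical random graph carries such a hierarchy. The messages are continuous and tied by deterministic equations, so they cannot be counted directly. We cut a small fraction of the clauses and arrange the spins along a line. The stability conditions then imply that the data on the cut clauses asymptotically determine the messages, level after level. These data are free variables, and planting them has a small and computable entropic cost.

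Several tools come from elsewhere. Spatial coupling and the shift argument come from coding theory \cite{KRU,YJNP,KYMP}, and were used as proof techniques in \cite{HMU,GMU,AHMU}. The link between RSB and reconstruction is due to \cite{MM}, and planting arguments go back to \cite{ACO}. Our count of graphs with given neighbourhoods follows \cite{BC}, and the entropy bound by successive revealing is in the spirit of \cite{AP}. At level $0$, the determination of messages is endogeny in the sense of \cite{AB}.

Section \ref{sec:expand} carries out the expansions. Sections \ref{sec:wave} and \ref{sec:graph} prove that they suffice, and Appendices \ref{app:series} and \ref{app:count} prove three technical lemmas.

\section{The diluted spin glass model}\label{sec:model}

Fix $K\ge2$ and $\alpha>0$. A \emph{clause} is a random function on $\{-1,1\}^K$,
\begin{equation}
\psi(\sigma_1,\dots,\sigma_K)=1-b\,f_1(\sigma_1)\cdots f_K(\sigma_K),
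\end{equation}
where $b,f_1,\dots,f_K$ are independent and the $f_j$ are copies of a random function $f$. A \emph{field} is a random probability measure $h$ on $\{-1,1\}$ with $h(\pm1)>0$. We assume throughout:
\begin{itemize}
\item[(H1)] $b$, $f$ and $h$ take finitely many values, and $|b|\prod_j\|f_j\|_\infty<1$;
\item[(H2)] $\E b^n\ge0$ for all $n\ge1$, and either $K$ is even or $f\ge0$.
\end{itemize}
With $J$ a uniform sign, $K$-SAT at inverse temperature $\beta$ has $b=1-e^{-\beta}$ and $f(\sigma)=(1+J\sigma)/2$. The even $K$-spin model has $b=J\tanh\beta$ and $f(\sigma)=\sigma$, and $K=2$ is the Viana--Bray model. We discard the trivial case of constant clauses. Then $b$ is positive, and $f$ is non-constant, with positive probability.

Take $N$ independent fields and a Poisson$(\alpha N)$ number of independent clauses, each acting on $K$ independent uniform sites. The quenched free-energy is
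\begin{equation}
F_N=\frac1N\E\log Z,\qquad Z=\sum_{\sigma\in\{-1,1\}^N}\prod_{i}h_i(\sigma_i)\prod_a\psi_a(\sigma_{\partial a}).
\end{equation}
With this sign convention, trial values are upper bounds.

Let $\cX_{k+1}=\{-1,1\}$ and, for $l=k,\dots,0$, let $\cX_l$ be the compact space of probability measures on $\cX_{l+1}$. A \emph{$k$-RSB trial} consists of a law $\Pi$ on $\cX_0$ and of exponents $0\le m_1\le\dots\le m_k\le m_{k+1}=1$. The exponents are \emph{strictly ordered} if all these inequalities are strict. A \emph{path} $X=(X^0,\dots,X^{k+1})$ is generated by drawing $X^0$ from $\Pi$ and then $X^l$ from $X^{l-1}$. Thus $X^k$ is a cavity message and $X^{k+1}$ is a spin. Any filtration indexed by $0,\dots,k$, with a message measurable at time $k$, defines a law $\Pi$ by iterated conditioning.

We use two small systems.
\begin{itemize}
\item The \emph{clause system} has one clause and $K$ independent paths. We set $Z^{\rm c}_{k+1}=\psi(X_1^{k+1},\dots,X_K^{k+1})$.
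\item The \emph{site system} has a field $h$, a root spin $\sigma$ drawn from $h$, and $d\sim\mathrm{Poisson}(\alpha K)$ clauses, each with $K-1$ independent paths. We set $Z^{\rm s}_{k+1}=\prod_{a\le d}\psi_a(\sigma,X_{a,2}^{k+1},\dots,X_{a,K}^{k+1})$.
\end{itemize}
The disorder belongs to level $0$ and $\sigma$ to level $k+1$. In both systems let $\E_l$ be the average over level $l$, and put $Z_{l-1}=(\E_lZ_l^{m_l})^{1/m_l}$, which is read as $\exp\E_l\log Z_l$ if $m_l=0$. The M\'ezard--Parisi functional and its optimal $k$-step value are
\begin{equation}
\cP(m,\Pi)=\E\log Z_0^{\rm s}-\alpha(K-1)\,\E\log Z_0^{\rm c},\qquad \cP_k=\min_{m,\Pi}\cP(m,\Pi).
\end{equation}
The minimum exists by continuity and compactness, and $\cP_{k+1}\le\cP_k$. We use the interpolation bound \cite{FL,PT}
\begin{equation}\label{eq:PT}
\limsup_{N\to\infty}F_N\le\cP_k\qquad\text{for all }k.
\end{equation}
It is stated in \cite{PT} for even $K$. Parity enters only through the inequality $x^K-Kxy^{K-1}+(K-1)y^K\ge0$, which also holds for the non-negative arguments that occur when $f\ge0$; see \cite{DSS}.

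\begin{theorem}\label{thm:main}
Assume (H1) and (H2). For every $k\ge0$,
\[
\lim_{N\to\infty}F_N=\cP_k\quad\Longleftrightarrow\quad\cP_k=\cP_{k+1}.
\]
In particular, the sequence $\cP_0,\cP_1,\dots$ either decreases strictly forever, or decreases strictly until it reaches the free-energy and is constant from then on.
\end{theorem}

To write the self-consistency equation, take strictly ordered exponents and define, in either system,
\begin{equation}
W_l=\prod_{j=1}^l\Big(\frac{Z_j}{Z_{j-1}}\Big)^{m_j},\qquad W=W_{k+1}.
\end{equation}
This is a martingale with $W_0=1$. The law with density $W$ is called the \emph{tilted} law. We have $|\log\Wc|\le C$ and $|\log\Ws|\le Cd$, where $C$ will always denote a constant depending only on the model and the trial.

The \emph{output} $X_o$ of the site system is defined as follows. Put $X_o^{k+1}=\sigma$, and let $X_o^{l-1}$ be the tilted conditional law of $X^l_o$ given all levels up to $l-1$. Then $X_o^l$ is a continuous function of the disorder and of the level-$l$ inputs. Under the tilted law $X_o$ is a path started from the law $\Pi'$ of $X_o^0$. We call the trial \emph{self-consistent} if $\Pi'=\Pi$.

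Suppose one more clause, with paths $X_2,\dots,X_K$, is attached to the root. Downward induction on $l$ shows that $Z_l^{\rm s}$ and $\Ws$ are replaced by
\begin{equation}\label{eq:fact}
Z_l^{\rm s}\,Z_l^{\rm c}(X_o^l,X_2^l,\dots,X_K^l)\qquad\text{and}\qquad\Ws\,\Wc(X_o,X_2,\dots,X_K).
\end{equation}

The next two lemmas hold for strictly ordered exponents and are proved in Appendix \ref{app:series}.

\begin{lemma}\label{lem:mix}
Extend $\cP(m,\cdot)$ to probability measures on the laws $\Pi$, by letting each clause of either system draw its own $\Pi$ and use it for all its paths. The minimum of the extended functional is attained at a single self-consistent $\Pi$.
\end{lemma}

\begin{lemma}\label{lem:nondeg}
Let $0\le l\le k$ and let $(\rho,\rho')$ be an exchangeable random pair in $\cX_l$. Take copies $(\rho_1,\rho_1')$, $(\rho_2,\rho_2')$ of the pair, copies $\rho_3,\dots,\rho_K$ of $\rho$, and a clause, all independent. Put $g(x,y)=\log Z_l^{\rm c}(x,y,\rho_3,\dots,\rho_K)$. If
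\[
g(\rho_1,\rho_2)-g(\rho_1',\rho_2)-g(\rho_1,\rho_2')+g(\rho_1',\rho_2')=0\quad\text{a.s.},
\]
then $\rho=\rho'$ a.s.
\end{lemma}

\section{Expanding around the $k$-RSB solution}\label{sec:expand}

From now on $(m,\Pi)$ is a self-consistent $k$-RSB trial with strictly ordered exponents.

An \emph{observation} is a random variable $\zeta$ jointly distributed with a path $X$. We identify it with the law of the posterior $\mathrm{Law}(X\mid\zeta)$. Observations then form a compact convex set, in which a mixture means choosing an observation at random and disclosing the choice. We write $\zeta\preceq\zeta'$ if $\zeta$ can be generated from $\zeta'$ by further randomization. This is the convex order of the posterior laws, so it is closed and is preserved by mixtures.

Put $B_l=(X^0,\dots,X^l)$. A \emph{splitting of level} $l\in\{1,\dots,k+1\}$ is an observation with $B_{l-1}\preceq\zeta\preceq B_l$. A splitting of level $0$ is an observation with $\zeta\preceq B_0$.

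A \emph{rule} $\mu$ is a probability measure on observations, and $[\zeta]$ denotes a point mass. Under the rule $\mu$, each clause draws its own $\zeta$ from $\mu$ and applies it independently to each of its paths. Let $\fO$ consist of the disorder, these choices and the outcomes. With $\Lambda(x)=x\log x$, define
\begin{equation}
S(\zeta_1,\dots,\zeta_K)=\E\,\Lambda\big(\E[\Wc\mid\psi,\zeta_1,\dots,\zeta_K]\big),\qquad V(\mu)=\E\,\Lambda\big(\E[\Ws\mid\fO]\big).
\end{equation}
We abbreviate $T(\zeta,\xi)=S(\zeta,\xi,\dots,\xi)$ and $S(\zeta)=T(\zeta,\zeta)$. Under the tilted law, $\fO$ is an observation of the output path, which we denote by $\Gamma(\mu)$. We write $V^+$ and $\Gamma^+$ for the same objects when the root spin is added to $\fO$.

All these maps are continuous, because $W$ and $X_o$ are continuous functions of the paths. The function $S$ is non-negative, bounded, symmetric and affine in each argument. The maps $\Gamma$ and $\Gamma^+$ increase when the observations used by the clauses are improved. Finally, $\Gamma([B_l])=B_l$ for $l\le k$, by the definition of the output.

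\begin{lemma}\label{lem:calc}
(i) The gain in $S$ obtained by improving some of its arguments increases when the other arguments are improved.

(ii) For $\mu_s=(1-s)\mu+s\mu'$,
\begin{equation}\label{eq:der}
\frac{d}{ds}V(\mu_s)=\alpha K\int T(\Gamma(\mu_s),\xi)\,(\mu'-\mu)(d\xi),
\end{equation}
and $T(\Gamma(\mu_s),\xi)$ is $C\|\mu'-\mu\|_{\rm TV}$-Lipschitz in $s$. The same holds for $V^+$ and $\Gamma^+$.
\end{lemma}

\begin{proof}
(i) Generate the weaker observations from the stronger ones. Consider the conditional law of the stronger outcomes, given $\psi$, the weaker outcomes and the other arguments. The gain is the mean relative entropy of its tilted version with respect to its untilted version. The latter does not depend on the other arguments, so the claim follows from the convexity of relative entropy.

(ii) Differentiate the Poisson intensities. The result is $\alpha K$ times the integral, against $\mu'-\mu$, of the value of $V$ for a site with one extra clause observed through $\xi$. By \eqref{eq:fact} this value is
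\[
T(\Gamma(\mu_s),\xi)+\E\big[\Ws\Wc\log\E[\Ws\mid\fO]\big],
\]
and the last term does not depend on $\xi$. The Lipschitz bound holds because $T$ is bounded, and the probability that some clause changes its observation is at most $\alpha K$ times the total variation distance between the rules.
\end{proof}

We can now insert one more step. Let $\mu$ be a finitely supported rule on splittings of level $l\ge1$. Insert $\zeta$ in the filtration between levels $l-1$ and $l$, and give it an exponent $\theta\in(m_{l-1},m_l]$, where $m_0=0$. If $l=k+1$, the final message is the law of the spin given $\zeta$. We obtain a mixture of $(k+1)$-RSB trials as in Lemma \ref{lem:mix}, whose value we call $\cP(\theta)$. The new peak of the overlap distribution has weight $m_l-\theta$, and $\cP(m_l)=\cP(m,\Pi)$.

At $\theta=m_l$, the derivative of $\log Z_{l-1}$ is $m_l^{-2}$ times the conditional mean of $\Lambda(\E[W\mid\fO]/W_{l-1})$ given the levels below $l$. It propagates to level $0$ with the weight $W_{l-1}$. Hence
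\begin{equation}\label{eq:exp1}
\partial_\theta\cP(\theta)\big|_{\theta=m_l}=\frac{\Psi(\mu)-\Psi([B_{l-1}])}{m_l^2},\qquad\Psi(\mu):=V(\mu)-\alpha(K-1)\int S(\zeta)\,\mu(d\zeta).
\end{equation}
Note that $\Psi([B_0])=0$. For $l\le k$ and $\mu=[B_l]$, \eqref{eq:exp1} is $\partial\cP/\partial m_l$.

For splittings of level $0$, we let $\zeta$ be the new quenched level and give $X^0$ an exponent $\theta\in[0,m_1)$. Then $\cP(0)=\cP(m,\Pi)$ and
\begin{equation}\label{eq:exp0}
2\,\partial_\theta\cP(\theta)\big|_{\theta=0}=\Psi_0(\mu):=\E\Var(\log Z_0^{\rm s}\mid\fO)-\alpha(K-1)\,\E\Var(\log Z_0^{\rm c}\mid\fO).
\end{equation}

\begin{theorem}\label{thm:local}
Assume (H1) and (H2), and let $(m,\Pi)$ be a self-consistent $k$-RSB trial with strictly ordered exponents. Then $F_N\to\cP(m,\Pi)$ if and only if the following three conditions hold, the rules $\mu$ being finitely supported:
\begin{itemize}
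\item[(S0)] $\Psi_0(\mu)\ge0$ for every rule on splittings of level $0$;
\item[(S1)] $\Psi([B_l])=0$ for $1\le l\le k$, that is, the exponents are stationary;
\item[(S2)] $\Psi(\mu)\le0$ for every $l\in\{1,\dots,k+1\}$ and every rule on splittings of level $l$.
\end{itemize}
\end{theorem}

\begin{proof}[Necessity, and proof of Theorem \ref{thm:main}]
Suppose that $\cP(m,\Pi)=\cP_{k+1}$. Then $(m,\Pi)$ minimizes over $k$-RSB trials, which gives (S1). Lemma \ref{lem:mix}, applied with $k+1$ steps, gives $\cP(\theta)\ge\cP(m,\Pi)$ for every insertion. So \eqref{eq:exp1} and \eqref{eq:exp0} give (S2) and (S0). By \eqref{eq:PT}, the supposition holds whenever $F_N\to\cP(m,\Pi)$. This proves necessity.

Now let $\cP_k=\cP_{k+1}$, and let $k'$ be the least index with $\cP_{k'}=\cP_k$. A minimizer with $k'$ steps has strictly ordered exponents, since otherwise two levels would merge and give $\cP_{k'-1}=\cP_{k'}$. By Lemma \ref{lem:mix} it can be taken self-consistent. Its value is $\cP_{k'+1}$, so it satisfies (S0)--(S2). The sufficiency part of Theorem \ref{thm:local} then gives $F_N\to\cP_k$. The converse implication in Theorem \ref{thm:main} follows from \eqref{eq:PT}.
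\end{proof}

It remains to assume (S0)--(S2) and to prove that $\liminf F_N\ge\cP(m,\Pi)$. We first write the target as an energy minus a relative entropy:
\begin{equation}\label{eq:target}
\cP(m,\Pi)=\alpha\,\E[\Wc\log Z_{k+1}^{\rm c}]-\cK,\qquad\cK:=\E\Lambda(\Ws)-\alpha(K-1)\,\E\Lambda(\Wc).
\end{equation}
To see this, put $z_l=\E[\Ws\log Z_l^{\rm s}]-\alpha(K-1)\E[\Wc\log Z_l^{\rm c}]$, so that $z_0=\cP(m,\Pi)$. For $l\le k$, (S1) gives $m_l(z_l-z_{l-1})=\Psi([B_l])-\Psi([B_{l-1}])=0$. Therefore $\cK=z_{k+1}-z_0$. By \eqref{eq:fact} and the Mecke formula for Poisson processes, $\E[\Ws\log Z^{\rm s}_{k+1}]=\alpha K\,\E[\Wc\log Z^{\rm c}_{k+1}]$. This gives \eqref{eq:target}.

\section{Spatially coupled self-consistency equations}\label{sec:wave}

Fix $\eps\in(0,1)$ and put $c=(1-\eps)\alpha$. For a large integer $w$, let $L=\lfloor w^{3/2}\rfloor$ and define the windows $I_y=\{y,\dots,y+w-1\}$. Given observations $(\zeta_z)_{z\in\mathbb Z}$ and $B$, set
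\begin{equation}
\bar\zeta_y=\frac1w\sum_{z\in I_y}\zeta_z,\qquad\mu_z(B)=\eps[B]+\frac{1-\eps}{w}\sum_{y=z-w+1}^{z}[\bar\zeta_y].
\end{equation}
The \emph{profile of level} $l\le k$ solves
\begin{equation}
\zeta_z=B_l\quad(z\le0),\qquad\zeta_z=\Gamma(\mu_z(B_l))\quad(z\ge1).
\end{equation}
The \emph{profile with front} $\tau\ge0$ solves
\begin{equation}
\zeta_z=B_{k+1}\ \ (z\le0),\qquad\zeta_z=\Gamma^+(\mu_z(B_{k+1}))\ \ (1\le z\le\tau),\qquad\zeta_z=\Gamma(\mu_z(B_k))\ \ (z>\tau).
\end{equation}
In both cases we take the increasing limit of the iteration started from the empty observation on $z\ge1$. Induction on the iterations shows that every profile decreases in $z$. It also shows that the profile of level $l$ is $\preceq B_l$ and dominates the profile of level $l-1$, and that a profile with a front dominates the profile of level $k$.

For a profile with a front, define
\begin{equation}\label{eq:R}
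R_\tau=V^+(\mu_{\tau+1}(B_{k+1}))-V(\mu_{\tau+1}(B_k)).
\end{equation}
To treat the two kinds of profile together, we let $(B^+,B^-,V_{\rm left},R)$ stand for $(B_l,B_l,V([B_l]),0)$ in the first case and for $(B_{k+1},B_k,\E\Lambda(\Ws),R_\tau)$ in the second.

\begin{lemma}\label{lem:shift}
Let $w\to\infty$ along any sequence, and let $1\le z_w=O(L)$, with $z_w>\tau=\tau_w$ in the second case. Along a subsequence there are positions $A\in[z_w,z_w+L]$ such that $\zeta_A$ converges to an observation $\zeta_*$ with
\[
\zeta_*=\Gamma(\mu_*),\qquad\mu_*=\eps[B^-]+(1-\eps)[\zeta_*],
\]
and
\begin{equation}\label{eq:shift}
\liminf R\ \ge\ \big\{V_{\rm left}-c(K-1)S(B^+)\big\}-\big\{V(\mu_*)-c(K-1)S(\zeta_*)\big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $(g_n)$ be dense in the unit ball of continuous functions of a path, and put $\kappa(\zeta)=\sum_{n\ge1}2^{-n}\E(\E[g_n\mid\zeta])^2$. This function is continuous, bounded and strictly increasing for $\preceq$. Since $\kappa(\zeta_z)$ decreases in $z$, some $A\in[z_w,z_w+L]$ satisfies $\kappa(\zeta_{A-w})-\kappa(\zeta_{A+w})=O(w/L)$. Along a subsequence, $\zeta_{A-w}$ and $\zeta_{A+w}$ therefore have a common limit $\zeta_*$, and so does every observation lying between them. The fixed point equation follows by continuity.

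Let $V_z$ be the value of $V$, or of $V^+$, that corresponds to the equation at $z$. For $z\le0$ we use the rule $\mu_z(B^+)$, with the root spin observed in the second case. At every $z$ the corresponding output is $\preceq\zeta_z$. Moving from $z$ to $z+1$ replaces $\bar\zeta_{z-w+1}$ by the weaker observation $\bar\zeta_{z+1}$, with weight $(1-\eps)/w$. By Lemma \ref{lem:calc}(ii), followed by Lemma \ref{lem:calc}(i),
\[
V_z-V_{z+1}-R\,\mathbf 1_{z=\tau}\le\frac{cK}{w}\big[T(\zeta_z,\bar\zeta_{z-w+1})-T(\zeta_z,\bar\zeta_{z+1})\big]+O(w^{-2}).
\]
Sum over $-w\le z<A$ and group the terms by window. Since $\bar\zeta_y-\bar\zeta_{y-1}=(\zeta_{y+w-1}-\zeta_{y-1})/w$, each window with $-w<y\le A-w$ contributes
\[
\frac{cK}{w}\big[T(\zeta_{y+w-1},\bar\zeta_y)-T(\zeta_{y-1},\bar\zeta_y)\big]=c\big[S(\bar\zeta_y)-S(\bar\zeta_{y-1})\big]+O(w^{-2}).
\]
These terms telescope to $cS(\zeta_*)-cS(B^+)+o(1)$. The $w$ remaining windows on the left contribute $cKS(B^+)$, and the $w$ remaining windows on the right contribute $-cKS(\zeta_*)+o(1)$. The errors add up to $O(L/w^2)=o(1)$. As $V_{-w}=V_{\rm left}$ and $V_A\to V(\mu_*)$, we obtain \eqref{eq:shift}.
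\end{proof}

The following proposition is the central step. It says that revealing the messages on an arbitrarily small fraction of the clauses, and at the left end, asymptotically reveals them everywhere.

\begin{proposition}\label{prop:det}
For $0\le l\le k$ and any $z_w=O(L)$, the profile of level $l$ satisfies $\zeta_{z_w}\to B_l$ as $w\to\infty$.
\end{proposition}

\begin{proof}
We may take $z_w\ge1$. Since $\zeta_A\preceq\zeta_{z_w}\preceq B_l$, it is enough to show that $\zeta_*=B_l$ in Lemma \ref{lem:shift}. We use induction on $l$, and put $\nu_s=s[\zeta_*]+(1-s)[B_l]$, so that $\nu_{1-\eps}=\mu_*$.

\emph{Level $0$.} Let $j(s)=\Psi_0(\nu_s)$, which is non-negative by (S0). Observe each path of the clause system through $\zeta_*$. Conditionally on $\fO$, decompose $g=\log Z_0^{\rm c}$ into its Hoeffding components in the $K$ independent inputs. Let $G_p$ be the expected sum of the squared norms of the components of order $p\ge1$.

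Now consider the site system with the rule $\mu_*$. Conditionally on $\fO$, $\log Z_0^{\rm s}$ is a function of independent blocks of inputs, one for each clause. By \eqref{eq:fact} it depends on a given block only through $g$. The first argument of $g$ is the output of the other clauses, which is observed through $\Gamma(\mu_*)=\zeta_*$. For a block observed through $\zeta_*$ we therefore have, in the sense of the Mecke formula:
\begin{itemize}
\item the component involving that block alone has expected squared norm $\sum_p(1-p/K)G_p$;
\item all the components involving that block together have expected squared norm $\sum_pG_p-G_1/K$.
\end{itemize}
A variance is at most half the sum, over all blocks, of these two quantities. Blocks observed through $B_0$ do not contribute, and the mean number of the others is $cK$. Hence
\[
\E\Var(\log Z_0^{\rm s}\mid\fO)\le c\Big[(K-1)G_1+\sum_{p\ge2}\Big(K-\frac p2\Big)G_p\Big]\le c(K-1)\sum_pG_p ,
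\]
that is, $j(1-\eps)\le0$. So $j$ has an interior minimum at $1-\eps$. Replacing $B_0$ by $\zeta_*$ on one block increases the mean conditional variance by the first of the two quantities above. Thus
\[
0=j'(1-\eps)=\alpha K\sum_p\Big(1-\frac pK\Big)G_p-\alpha(K-1)\sum_pG_p=-\alpha\sum_p(p-1)G_p ,
\]
and $g$ is conditionally additive. We apply Lemma \ref{lem:nondeg} to two conditionally independent copies of $X^0$ given $\zeta_*$, and conclude that $\zeta_*=B_0$.

\emph{Level $l\ge1$.} The induction hypothesis gives $\zeta_*\succeq B_{l-1}$, so $\zeta_*$ is a splitting of level $l$. Let $j(s)=\Psi(\nu_s)$. We have $j\le0$ by (S2) and $j(0)=0$ by (S1), while \eqref{eq:shift} with $R=0$ says that $j(1-\eps)\ge j(0)$. So $j$ has an interior maximum at $1-\eps$.

Let $s_i$ be the value of $S$ with $i$ arguments equal to $\zeta_*$ and the others equal to $B_l$. By \eqref{eq:der} and $\Gamma(\mu_*)=\zeta_*$,
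\[
0=\frac{j'(1-\eps)}{\alpha}=s_K-Ks_1+(K-1)s_0=\sum_{i=0}^{K-2}(K-1-i)(s_{i+2}-2s_{i+1}+s_i).
\]
Every term is non-negative by Lemma \ref{lem:calc}(i), so $s_2-2s_1+s_0=0$. This second difference is a conditional mutual information under the tilted law. It is the information between the values of $B_l$ on the first two paths, given $\psi$, the outcomes of $\zeta_*$ on these two paths, and the values of $B_l$ on the others. Its vanishing means that $\Wc_l$ is conditionally a product of a function of the first path and a function of the second.

The levels below $l$ are fixed by the conditioning, so $\log Z_l^{\rm c}$ is conditionally additive in its first two arguments. By Lemma \ref{lem:nondeg}, $\zeta_*$ determines $X^l$. Hence $\zeta_*=B_l$.
\end{proof}

\begin{proposition}\label{prop:front}
$\displaystyle\liminf_{w\to\infty}\ \min_{0\le\tau\le L}R_\tau\ge\cK-C\eps$.
\end{proposition}

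\begin{proof}
Apply Lemma \ref{lem:shift} with $z_w=L+1$ and a minimizing $\tau$. Proposition \ref{prop:det} gives $\zeta_*\succeq B_k$, so $\mu_*$ is a rule on splittings of level $k+1$. By (S2), the second bracket in \eqref{eq:shift} equals $\Psi(\mu_*)+\eps\alpha(K-1)S(B_k)\le C\eps$. The first bracket is at least $\cK$, because $S\ge0$.
\end{proof}

\section{From the coupled tree to the random graph}\label{sec:graph}

Place $n$ sites at each position $1,\dots,L$, and let $N=nL$. Call a window \emph{inner} if it is contained in $[1,L]$. The coupled graph $G$ has, for every inner window, a Poisson$(cn)$ number of clauses acting on independent uniform sites of that window. Writing $\E_0$ for the average over $G$ and the fields, we have
\begin{equation}\label{eq:couple}
\frac1N\E_0\log Z\le F_N+C(\eps+w/L).
\end{equation}
This is the interpolation of \cite{HMU}, which we recall. At the cost of the error term, close the line into a ring and give each of the $L$ windows the rate $\alpha n$. Interpolate linearly between this Poisson intensity and the uniform one. Expanding the logarithm, the derivative of $N^{-1}\E\log Z$ is
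\[
\alpha\sum_{p\ge1}\frac{\E b^p}{p}\,\E\Big\langle\frac1L\sum_yq_y^K-\Big(\frac1L\sum_yq_y\Big)^K\Big\rangle .
\]
Here $\langle\cdot\rangle$ is the Gibbs average over $p$ replicas, and $q_y$ is the average of $\E_f\prod_{\ell\le p}f(\sigma_i^\ell)$ over the sites $i$ of the window. The derivative is non-negative by (H2) and Jensen's inequality.

We next define a random \emph{half-tree} at position $z\in[1,L]$. Its root has a field, a spin and Poisson$(\alpha K)$ clauses. Each clause chooses a uniform window containing $z$ and a uniform slot $j\le K$ for the root. It is \emph{kept} with probability $1-\eps$ if its window is inner, and is \emph{cut} otherwise. Each other slot of a kept clause carries an independent half-tree, at a uniform position of the window, together with its root path. Each other slot of a cut clause carries an independent path.

We call this the \emph{reference} law of the root. It contains a site system, because the law of $\psi$ is invariant under permutations. The law of the half-tree is the reference law tilted by $\Ws$, and its root path is the output. By self-consistency this recursion gives compatible laws at all finite depths, so it defines an infinite half-tree.

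Each site of the tree has two marks:
\begin{itemize}
\item $u$ records its position, its field, its cut clauses, and levels $0,\dots,k$ of their paths;
\item $v$ records its spin and level $k+1$ of these paths.
\end{itemize}
The \emph{visible part} of a half-tree consists of the marks and the kept clauses. It does not include the paths on the kept clauses. We draw two consequences from Section \ref{sec:wave}. In both, the stated domination follows by induction on the iterations that define the profile.

(a) The visible part of a half-tree at $z$ dominates the profile of level $k$ at $z$, and it contains the root spin. By Proposition \ref{prop:det} it converges to $B_{k+1}$ as $w\to\infty$, uniformly in $z\in[1,L]$. Let $S_y$ be the value of $S$ at the visible part of a half-tree whose position is uniform in the inner window $I_y$. Then $S_y\to\E\Lambda(\Wc)$ uniformly in $y$.

(b) Fix $w<z\le L-w+1$, and erase the marks $v$ at all positions in $[z,L-w+1]$. A site that lies in a non-inner window keeps its mark $v$. So what remains visible of any half-tree dominates the profile with front $z-1$. For a root at $z$, consider the conditional law of its mark $v$ given the censored visible tree. Let $R'_z$ be its mean relative entropy with respect to the reference law of $v$ given $u$. The quantity $R_{z-1}$ in \eqref{eq:R} is the same relative entropy for weaker observations. Hence $R_z'\ge R_{z-1}$.

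Let $P_0$ be the law of the coupled graph $G$ together with independent marks drawn from the reference law. The next lemma, proved in Appendix \ref{app:count}, plants the tree law in a finite graph.

\begin{lemma}\label{lem:plant}
Fix $\eps$ and $w$. The marks can be replaced by finitely valued versions, which retain the position, the field and the spin, in such a way that the following holds. There are laws $Q$ of $(G,u,v)$ such that, for all large $n$,
\begin{align}
\frac1N\KL(Q\,\|\,P_0)&\le\E\Lambda(\Ws)-\frac{c(K-1)}{L}\sum_{y\ \rm inner}S_y+\eps,\label{eq:p1}\\
\frac1N\E_Q\KL\big(Q(v\mid G,u)\,\|\,P_0(v\mid u)\big)&\ge\frac1L\sum_{z=w+1}^{L-w+1}R'_z-\eps,\label{eq:p2}\\
\frac1N\E_Q\sum_{a\in G}\log\psi_a(\sigma_{\partial a})&\ge\frac{c(L-w+1)}{L}\,\E[\Wc\log Z^{\rm c}_{k+1}]-\eps.\label{eq:p3}
\end{align}
\end{lemma}

\begin{proof}[Sufficiency in Theorem \ref{thm:local}]
Given $\eps$, take $w$ large and then $n$ large. By (a), the right side of \eqref{eq:p1} is at most $\cK+C\eps$. By (b) and Proposition \ref{prop:front}, the right side of \eqref{eq:p2} is at least $\cK-C\eps$. The chain rule for relative entropy gives
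\begin{equation}\label{eq:quiet}
\KL(Q_{G,u}\,\|\,P_{0;G,u})\le C\eps N .
\end{equation}

Apply the Gibbs variational principle to $Z$, with the $Q$-law of the spins given $(G,u)$ as trial measure. Its mean relative entropy with respect to $\bigotimes_ih_i$ is at most $\KL(Q\|P_0)$. So \eqref{eq:p1}, \eqref{eq:p3} and \eqref{eq:target} give
\begin{equation}\label{eq:gibbs}
\frac1N\E_Q\log Z\ge\alpha\,\E[\Wc\log Z^{\rm c}_{k+1}]-\cK-C\eps=\cP(m,\Pi)-C\eps .
\end{equation}

Changing a field or adding a clause changes $\log Z$ by at most $C$. Azuma's inequality and the Poisson law of the number of clauses give $\log\E_0e^{\lambda(\log Z-\E_0\log Z)}\le CN\lambda^2$ for $0\le\lambda\le1$. The entropy inequality with $\lambda=\sqrt\eps$, together with \eqref{eq:quiet}, yields
\[
\E_Q\log Z-\E_0\log Z\le CN\sqrt\eps .
\]
Combining this with \eqref{eq:couple} and \eqref{eq:gibbs}, we find $F_N\ge\cP(m,\Pi)-C\sqrt\eps$ for all large multiples $N$ of $L$. The bound extends to all large $N$, because $NF_N$ changes by $O(1)$ when one site is added. Letting $\eps\to0$ and using \eqref{eq:PT} completes the proof.
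\end{proof}

\section{Discussion}

For the models satisfying (H1) and (H2), the M\'ezard--Parisi hierarchy has no false plateau. If a self-consistent $k$-RSB solution with stationary, strictly ordered exponents is wrong, a single extra peak of vanishing weight already shows it. This is the picture on which the method of \cite{AAAB} rests.

The two expansions of that method play different roles in the proof. The one around $\theta=0$ makes the quenched messages a function of the graph and of the cut clauses. The analogues of the one around $\theta=1$ do the same for each of the $k$ broken levels, and the last of them fixes the entropy inside a state. For $k=1$, Theorem \ref{thm:local} characterizes the whole region in which a 1RSB solution is exact, so any Gardner-type transition out of it is detected by the 2RSB expansion.

The result has two limits. First, (S0) and (S2) range over all splittings, including those far from the trivial ones. They ask for more than linear stability \cite{MRT,MPR}, and we do not determine which $k$, if any, is exact at given parameters. Second, we use (H2) in \eqref{eq:PT}, in \eqref{eq:couple} and in Appendix \ref{app:series}. Sparse Hebbian networks \cite{WC} have a ferromagnetic bias that violates it, and are not covered.

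\appendix

\section{Series expansion of the clause term}\label{app:series}

For a function $\varphi$ on $\cX_{l+1}$, write $\bar\varphi(\rho)=\int\varphi\,d\rho$ for $\rho\in\cX_l$. The only \emph{generator} of level $k$ is $\bar f$. A \emph{monomial} of level $l$ is a non-empty finite product of generators of level $l$. The generators of level $l-1$ are the functions $\bar\varphi$, where $\varphi$ is a monomial of level $l$. We index monomials by their formal expressions $a$, write them as $\varphi_a^f$, and let $n_a$ be the number of occurrences of $f$. If $f$ is not constant, induction and the Stone--Weierstrass theorem show that the monomials of level $l$ separate the points of $\cX_l$.

For strictly ordered exponents, we claim that
\begin{equation}\label{eq:series}
-\log Z_l^{\rm c}(\rho_1,\dots,\rho_K)=\sum_ac_a\,b^{n_a}\prod_{j=1}^K\varphi_a^{f_j}(\rho_j),\qquad c_a>0,
\end{equation}
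where $a$ runs over all monomials of level $l$.

Suppose that $1-(Z_l^{\rm c})^{m_{l+1}}$ is a series of this form over all generators of level $l$, as it is for $l=k$. The functions $-\log(1-x)$ and $1-(1-x)^{m_l/m_{l+1}}$ have strictly positive Taylor coefficients. The first gives \eqref{eq:series}. The second, averaged over the independent level-$l$ variables, gives the supposition at level $l-1$. All the series converge absolutely and uniformly, by comparison with a constant clause $1-\max|b|\prod_j\|f_j\|_\infty$.

\begin{proof}[Proof of Lemma \ref{lem:mix}]
A minimizing mixture $\mu$ exists by compactness. Let $\Pi'$ be the law of $X_o^0$ under $\mu$. For monomials of level $0$, put $q_a(\Pi)=\E\varphi_a^f(X^0)$ and $q_a'=q_a(\Pi')$. By \eqref{eq:fact} at level $0$ and \eqref{eq:series}, the derivative of the functional at $\mu$, in the direction of the point mass at $\Pi'$, is
\[
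-\alpha\sum_ac_a\,\E b^{n_a}\int\Big[(q_a')^K-Kq_a'\,q_a(\Pi)^{K-1}+(K-1)q_a(\Pi)^K\Big]\mu(d\Pi).
\]
It is non-negative by minimality, while each bracket is non-negative by (H2). The strict convexity of $x^K$ on the relevant domain now gives $q_a(\Pi)=q_a'$ for $\mu$-almost every $\Pi$, whenever $\E b^{n_a}>0$. So the clause terms of $\mu$ and $\Pi'$ agree.

A clause acts on the site system only through $f_1$ and the scalar $Y^k=b\prod_{j\ge2}\bar f_j(X_j^k)$. Let $Y^{l-1}$ be the conditional law of $Y^l$ given the levels up to $l-1$. Then $Z_0^{\rm s}$ and $X_o^0$ are functions of $h$ and of the independent pairs $(f_1,Y^0)$ of the clauses, and $Y^0$ is independent of $f_1$.

Build monomials from the identity function in place of $\bar f$. Their expectations at $Y^0$ are $\E b^{n_a}\int q_a(\Pi)^{K-1}\mu(d\Pi)$, and they determine the law of $Y^0$ by Stone--Weierstrass. They are unchanged when $\mu$ is replaced by $\Pi'$. So $\Pi'$ has the same site term and the same output as $\mu$. It is therefore a self-consistent minimizer.
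\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:nondeg}]
With positive probability the clause has $b>0$ and $f_1=\dots=f_K=f$ non-constant. Fix such a clause. By continuity and independence, the mixed difference vanishes on the product of the supports. Take $(x,x')$ in the support of $(\rho,\rho')$, use it for both pairs, and set the other arguments equal to $x$. By \eqref{eq:series},
\[
\sum_ac_a\,b^{n_a}\big(\varphi_a^f(x)-\varphi_a^f(x')\big)^2\varphi_a^f(x)^{K-2}=0 .
\]
All terms are non-negative, and the same identity holds with $x$ and $x'$ exchanged. Hence $\varphi^f_a(x)=\varphi_a^f(x')$ for all $a$, and $x=x'$.
\end{proof}

\section{Entropy of the planted graph}\label{app:count}

We prove Lemma \ref{lem:plant}. Fix an integer $r$. If a site has at most $r$ cut clauses, discretize levels $0,\dots,k$ of their paths by the $r$-th member of a refining sequence of finite partitions that generates the Borel sets. Otherwise retain only its position, field and spin.

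The \emph{view} of depth $0$ of a half-tree consists of the discretized marks of its root. If the root has at most $r$ kept clauses, the view of depth $i+1$ adds the multiset of these clauses, each with its label $(y,\psi,j)$ and with the depth-$i$ views in its other slots. Otherwise it adds nothing. Views of depth $r$, denoted by $\gamma$, are finite in number. They become finer as $r$ grows, and in the limit they generate the visible part. Let $p_y(\gamma)$ be their law at a uniform position of $I_y$.

The \emph{input} of a kept clause at the root is $e=(y,\psi,j,(\gamma_i)_{i\ne j})$. The \emph{type} of a site consists of its marks and of the numbers $d_e$ of its kept clauses with each input. Under the reference law, the $d_e$ are independent Poisson variables with means
\[
\lambda_e=\frac{c\,\mathbb P(\psi)}{w}\prod_{i\ne j}p_y(\gamma_i).
\]
Under the half-tree law, the type has density $\omega=\E[\Ws\mid\text{type}]$ with respect to the reference law.

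The type also determines, for each kept clause, the view $\gamma_j$ of the root with that clause removed. The clause thus defines a half-edge of \emph{colour} $(t,j)$, where $t=(y,\psi,\gamma_1,\dots,\gamma_K)$. By \eqref{eq:fact} and the Mecke formula, a site at the position recorded in $\gamma_j$ has on average
\[
\lambda_t=c\,\mathbb P(\psi)\,\omega_t\prod_{i=1}^Kp_y(\gamma_i),\qquad\omega_t=\E[\Wc\mid t],
\]
half-edges of this colour. This number does not depend on $j$, and $\sum_t\lambda_t=c(L-w+1)$.

\emph{Construction.} Give each site an independent type from the half-tree law at its position. For each $t$, let $M_t$ be the minimum over $j$ of the number of half-edges of colour $(t,j)$. Form $M_t$ clauses with label $(y,\psi)$, filling slot $j$ with half-edges of colour $(t,j)$ drawn uniformly without replacement. List all $M=\sum_tM_t$ clauses in uniformly random order. This defines $Q$. We have $\E|M_t-n\lambda_t|=O(\sqrt n)$, and \eqref{eq:p3} follows because the views contain the spins.

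Let $D$ list the sites and colours of the unused half-edges. Its entropy is $O(\sqrt n\log n)$. One can compute views recursively from $(G,u,v)$, reading the missing inputs from $D$. By induction on the depth, these views agree with the ones assigned by the colours. So $(G,u,v,D)$ determines all the types.

\emph{Proof of \eqref{eq:p1}.} Given the types, a list of clauses has probability at most
\[
\frac{1}{M!}\,\frac{\prod_{i,e}d_{i,e}!}{\prod_t(M_t!)^{K-1}},\qquad\text{whereas}\qquad P_0(G)=\frac{e^{-n\sum_t\lambda_t}}{M!}\prod_{a\in G}\frac{cn\,\mathbb P(\psi_a)}{(wn)^K}.
\]
The probability of the type of site $i$ is $\omega_i\,P_0(u_i,v_i)\prod_ee^{-\lambda_e}\lambda_e^{d_{i,e}}/d_{i,e}!$. Adding $D$ to the data changes the entropy by $o(n)$. Writing $e(t,j)$ for the input of colour $(t,j)$, Stirling's formula gives
\begin{align*}
\KL(Q\|P_0)\le{}&\sum_i\E_Q\log\omega_i+n\sum_t\lambda_t\Big[\sum_j\log\lambda_{e(t,j)}-K-(K-1)\big(\log(n\lambda_t)-1\big)\\
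&\hspace{45mm}+1-\log\frac{cn\,\mathbb P(\psi)}{(wn)^K}\Big]+o(n)\\
={}&\sum_i\E_Q\log\omega_i-(K-1)\,n\sum_t\lambda_t\log\omega_t+o(n).
\end{align*}
By Jensen's inequality, $\E_Q\log\omega_i\le\E\Lambda(\Ws)$. By martingale convergence, $\sum_t\lambda_t\log\omega_t\to c\sum_{y\ \rm inner}S_y$ as $r\to\infty$. This proves \eqref{eq:p1} for large $r$.

\emph{Proof of \eqref{eq:p2}.} Order the sites by taking first those at positions larger than $L-w+1$, and then the others by increasing position. With $H$ denoting entropy under $Q$, the mean relative entropy in \eqref{eq:p2} is at least
\[
-H(D)+\sum_i\Big[-H\big(v_i\mid G,u,D,(v_{i'})_{i'\text{ before }i}\big)-\E_Q\log P_0(v_i\mid u_i)\Big],
\]
and every bracket is non-negative.

Let $i$ be at a position $z$ with $w<z\le L-w+1$. Erase from its type all the marks $v$ at positions in $[z,L-w+1]$, and call the result $\mathfrak t$. By the recursive computation of views, $\mathfrak t$ is a function of the conditioning data. So the bracket of $i$ is at least
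\[
\E\Lambda\big(\E[\Ws\mid\mathfrak t,v_i]\big)-\E\Lambda\big(\E[\Ws\mid\mathfrak t]\big),
\]
where the expectations are taken under the reference law. As $r\to\infty$ this tends to $R_z'$, by martingale convergence and the bound $|\log\Ws|\le Cd$. This proves \eqref{eq:p2} for large $r$, and with it the lemma. \qed

\end{document}
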